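# An $\tilde O(k^{2/3})$-Approximation for $\ell_1$ Low-Rank Approximation with No Extra Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\ell_1$ low-rank approximation we are given $A\in\mathbb R^{n\times d}$ and an integer $k$, and seek a matrix $B$ of rank at most $k$ that minimizes $\sum_{i,j}|A_{ij}-B_{ij}|$. This robust form of PCA is NP-hard. Known polynomial time algorithms either lose a factor that is at least linear in $k$, or lose $\tilde O(\sqrt k)$ but return a matrix of rank larger than $k$.

We give a polynomial time algorithm that returns rank at most $k$ and has approximation factor $\tilde O(k^{2/3})$, for every input matrix. A polynomial loss is necessary: the factor $k^{1/4-\varepsilon}$ is impossible under the planted clique hypothesis, and $k^{1/2-\varepsilon}$ is impossible if sparse vectors in a subspace are hard to detect. We also prove that the best $k$ columns of $A$ may lose $\Omega(k^{3/4})$, so no rule for selecting $k$ columns can match our guarantee. For $k+t$ columns with $\sqrt k\le t\le k$, we show that the optimal factor is $\Theta(k/\sqrt t)$.

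## 1. Introduction

Principal component analysis describes $n$ points in $\mathbb R^d$ by $k$ latent factors. If the points are the rows of $A\in\mathbb R^{n\times d}$, it solves
$$\min_{\operatorname{rank}(B)\le k}\|A-B\|_F. \tag{1}$$
The singular value decomposition (SVD) gives the optimum of (1). However, one corrupted entry of $A$ can change this optimum completely.

A standard remedy is to sum the absolute errors instead of their squares. Writing $\|E\|_1=\sum_{i,j}|E_{ij}|$, we obtain the *$\ell_1$ low-rank approximation problem*,
$$\mathrm{opt}_k(A)=\min_{\operatorname{rank}(B)\le k}\|A-B\|_1. \tag{2}$$
Problem (2) is NP-hard already for $k=1$ (Gillis & Vavasis, 2018). We therefore ask for a *$K$-approximation*, which is a matrix $\hat B$ such that
$$\operatorname{rank}(\hat B)\le k\quad\text{and}\quad\|A-\hat B\|_1\le K\cdot\mathrm{opt}_k(A). \tag{3}$$
Here $k$ is part of the input, so the running time must be polynomial in $k$ as well. A *bicriteria* algorithm is one that may violate the rank constraint in (3).

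Many algorithms for (2) use columns of $A$ as the factors. With $r$ columns, the best that such an algorithm can reach is the optimum of *column subset selection*,
$$\mathrm{css}_r(A)=\min_{|S|\le r}\ \min_{Y}\|A-A^SY\|_1, \tag{4}$$
where $A^S$ consists of the columns of $A$ whose indices are in $S$.

Bicriteria column selection achieves $K=\tilde O(\sqrt k)$, while the published guarantees for (3) itself are at least linear in $k$. This leaves three questions.

1. Can (3) be achieved in polynomial time with $K=o(k)$?
2. Can $K$ be constant, or polylogarithmic in $k$?
3. Do $k$ columns suffice for the factor $\tilde O(\sqrt k)$?

We answer the first positively, the second negatively under the planted clique hypothesis, and the third negatively without assumptions.

## 2. Related Work

If the low-rank matrix is incoherent and the corrupted entries are randomly located, it can be recovered by convex programming (Candès et al., 2011). We make no such assumptions.

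**Rank at most $k$.** Song et al. (2017) gave the first worst-case guarantees for (2), including a polynomial time $\mathrm{poly}(k)\log d$-approximation. Chierichetti et al. (2017) and Dan et al. (2019) obtained guarantees of this form for all $\ell_p$ norms. Ban et al. (2019) achieve $1+\varepsilon$ in time $n^{\mathrm{poly}(k/\varepsilon)}$, which is polynomial only for constant $k$; see Anderson et al. (2026) for exponents $p>2$. We know of no published polynomial time algorithm for (3) with $K=o(k)$.

**Bicriteria algorithms.** Mahankali & Woodruff (2021) obtain the factor $\tilde O(\sqrt k)$ in polynomial time, using $O(k\log k\log d)$ columns. Reducing such a solution to rank $k$ is again an instance of (2).

**Column subsets.** Some $k$ columns always give the factor $k+1$ (Chierichetti et al., 2017). Dan et al. (2019) found the optimal factor for $k$ columns when $p\ge2$, and left a gap for $1\le p<2$. For $p=1$ the known lower bounds are about $\sqrt k$, and they hold for many more than $k$ columns (Song et al., 2017; Mahankali & Woodruff, 2021). They therefore do not tell whether extra columns are needed.

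**Techniques.** We use several earlier ideas.

- Our convex program (5) is a variant of the REAPER relaxation of Lerman et al. (2015), restricted to a few rows. For a single row it pins one coordinate, as in the linear programs of Spielman et al. (2012) and Demanet & Hand (2014).
- The balance of three bounds in Lemma 6.4 resembles the $n^{1/3}$-approximation for densest subgraph of Feige et al. (2001). Cutting a sorted vector into blocks is standard in compressed sensing (Candès et al., 2006).
- Section 7 combines the repeated sampling scheme of Chierichetti et al. (2017) with the row reweighting of Cohen et al. (2015).
- Planted clique was used to prove hardness of sparse PCA by Berthet & Rigollet (2013).
- In Section 9, the lower bound uses a Gaussian matrix joined to an identity matrix, as in Song et al. (2017). The upper bound combines the column scaling of Chierichetti et al. (2017) with a known maximum volume argument (Mikhalev & Oseledets, 2018; Bhaskara et al., 2023).

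## 3. Paper Overview

Section 4 lists the results, and Section 5 fixes notation and quotes the tools that we need. Section 6 contains the main algorithm, whose loss depends on the number of rows. Section 7 removes this dependence and solves (3). Section 8 proves hardness of approximation, Section 9 treats (4), and Section 10 states what remains open. The proofs are in Appendices A–D.

## 4. Our Contribution

**Approximation algorithm.** We achieve (3) in randomized polynomial time with $K=O(k^{2/3}\log^5(2k))$, independently of $n$ and $d$. The algorithm starts from too many factors and deletes a few at a time. Each deletion is chosen from a short list of candidates, and each candidate is defined by a small set of rows. These sets are read off the dual solutions of earlier convex programs.

**Hardness.** We give an exact formula for the cost of reducing the rank of a matrix by one. It implies polynomial lower bounds on $K$ under two average-case hypotheses.

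**Column subsets.** We determine, up to a constant, the optimal factor for $k+t$ columns when $\sqrt k\le t\le k$. In particular, the factor $O(\sqrt k)$ needs $\Omega(k)$ extra columns. For exactly $k$ columns we raise the lower bound from about $\sqrt k$ to $\Omega(k^{3/4})$.

We do not determine the optimal exponent for (3), nor the one for exactly $k$ columns; see Section 10.

| Problem | Output | Approximation factor | Assumption | Theorem |
|---|---|---|---|---|
| (3), polynomial time | rank $k$ | $O(k^{2/3}\log^5(2k))$ | none | 7.3 |
| (3), polynomial time | rank $k$ | not $k^{1/4-\varepsilon}$ | planted clique | 8.4 |
| (3), polynomial time | rank $k$ | not $k^{1/2-\varepsilon}$ | sparse vector | 8.4 |
| (4), unlimited time | $k$ columns | $\Omega(k^{3/4})$ | none | 9.1 |
| (4), unlimited time | $k+t$ columns | $\Theta(k/\sqrt t)$ | none | 9.1 |

**Table 1. Summary of results.** Here $\varepsilon>0$ is any constant, and $\sqrt k\le t\le k$ in the last row.

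## 5. Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i=1}^n1/i$. For a matrix $Y$, we write $Y_i$ for its $i$th row, $Y_T$ for its rows in a set $T$, and $Y^j$ for its $j$th column. Its singular values are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$. The orthogonal projection onto a subspace $Z$ is $P_Z$. For a weight vector $w$, let $w(T)=\sum_{i\in T}w_i$. We define
$$\|Y\|_{2,1}=\sum_j\|Y^j\|_2,\qquad \|R\|_{2\to1}=\max_{\|v\|_2=1}\|Rv\|_1 .$$
Thus $\|Y\|_{2,1}\le\|Y\|_1$ and $\|RY\|_1\le\|R\|_{2\to1}\|Y\|_{2,1}$. The notation $\tilde O$ hides powers of $\log k$.

**Model.** We count arithmetic operations. As is customary, we treat an SVD, and the solution of an explicit linear, second-order cone or semidefinite program of polynomial size, as polynomial time steps.

**Known results.** The *leverage score* of row $i$ of $Y$ is $Y_i(Y^TY)^+Y_i^T$.

**Fact 5.1** (Cohen et al., 2015). Let $Y\in\mathbb R^{n\times k}$ and $\tau_1,\dots,\tau_n>0$. There is $c\in[0,1]^n$ such that row $i$ of $\operatorname{diag}(c)Y$ has leverage score at most $\tau_i$ for every $i$, and $\sum_{i:c_i\ne1}\tau_i\le k$.

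**Fact 5.2** (matrix Chernoff bound; Tropp, 2012). Consider $m$ independent positive semidefinite matrices of order at most $k$, each with expectation $I$ and with spectral norm at most $2k$. Their sum is $\succeq\frac m2I$ with probability at least $1-ke^{-m/(16k)}$.

**Fact 5.3** (Kashin, 1977; Garnaev & Gluskin, 1984). There is a constant $c_0>0$ with the following property. With probability $1-o(1)$, every vector $v$ in a uniformly random subspace of $\mathbb R^n$ of dimension at most $3n/4$ satisfies $\|v\|_1\ge c_0\sqrt n\|v\|_2$.

**Fact 5.4** (Szarek, 1991). There are constants $c_1,c_2,c_3>0$ with the following property. If $G$ is a $k\times k$ standard Gaussian matrix and $1\le\ell\le k/2$, then $\sigma_{k+1-\ell}(G)\le c_1\ell/\sqrt k$ with probability at least $1-c_2e^{-c_3\ell^2}$.

We also use the following form of the Schur test.

**Observation 5.5.** Let $E$ be a matrix, and let $\alpha_i\ge\|E_i\|_1$ and $\beta_j\ge\|E^j\|_1$ be positive numbers. Then for every vector $z$,
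$$\sum_j\frac{(E^Tz)_j^2}{\beta_j}\le\sum_i\alpha_iz_i^2 .$$

Indeed, Cauchy–Schwarz gives $(E^Tz)_j^2\le\beta_j\sum_i|E_{ij}|z_i^2$. Divide by $\beta_j$ and sum over $j$.

## 6. Approximation with a Small Number of Rows

In this section the input is a matrix $C\in\mathbb R^{N\times d}$. We compute an orthogonal projection $P$ of rank at most $k$ such that $\|C-PC\|_{2,1}$ is at most about $N^{1/6}\,\mathrm{opt}_k(C)$. Note that the two sides of this bound use different norms. Section 7 applies it with $N=\tilde O(k)$, and pays another $\tilde O(\sqrt k)$ to return to the $\ell_1$ norm.

We maintain a subspace $Z$ of the column space of $C$, and shrink it until its dimension is $k$. Until Section 6.3, fix such a subspace with $\dim Z=k+t$ and $t\ge1$. Put $\Delta=\mathrm{opt}_k(C)$, which is positive since $\operatorname{rank}(C)>k$.

**Definition 6.1 (value of a block).** A *block* is a non-empty set $S\subseteq[N]$ of at most $t$ indices. Let $\mathcal V(S)$ be the space of $N\times N$ matrices whose rows in $S$ belong to $Z$ and whose other rows are zero. We define
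$$\mathrm{val}(S)=\max\{\operatorname{tr}V\ :\ V\in\mathcal V(S),\ \|VC\|_{2,1}\le1\}. \tag{5}$$

This is a second-order cone program. Its feasible set is bounded, because $z\mapsto C^Tz$ is injective on the column space of $C$. A block of large value will give directions that are cheap to delete. A block of small value is also useful, because of its dual solution.

We say that $g\in\mathbb R^d$ *represents* the index $i\in[N]$ if $\langle g,C^Tz\rangle=z_i$ for every $z\in Z$.

**Lemma 6.2.** For every block $S$ we can compute, in polynomial time, vectors $(g_i)_{i\in S}$ such that $g_i$ represents $i$, and
$$\sum_{i\in S}g_{ij}^2\le\mathrm{val}(S)^2\quad\text{for every }j\in[d].$$

*Proof.* See Appendix A.1.

The next lemma is the only place in this section where an optimal solution is used. It gives a hidden set of indices that are all expensive to represent, with respect to one common distribution on the columns.

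**Lemma 6.3.** There are a set $J\subseteq[N]$ with $|J|\ge t/2$ and a probability vector $b\in\mathbb R^d$ such that, whenever $g$ represents an index in $J$,
$$\sum_{j}b_jg_j^2\ \ge\ \kappa:=\frac{t}{8\Delta^2}.$$

*Proof.* See Appendix A.2.

Averaging the inequality of Lemma 6.2 over $j$ with weights $b_j$, and applying Lemma 6.3, we obtain
$$\mathrm{val}(S)^2\ge\kappa\,|S\cap J|\quad\text{for every block }S. \tag{6}$$

### 6.1 Computing a block of large value

> **Algorithm 1: FIND-BLOCK$(C,Z,t)$**
>
> 1. Partition $[N]$ arbitrarily into $\lceil N/t\rceil$ blocks.
> 2. Apply Lemma 6.2 to each of these blocks, to obtain $g_1,\dots,g_N\in\mathbb R^d$.
> 3. For every $j\in[d]$, sort $[N]$ by non-increasing $|g_{ij}|$. Cut the sorted list into consecutive blocks of size $t$, where the last may be smaller.
> 4. Among all blocks from Lines 1 and 3, return one of maximum value.

**Lemma 6.4.** Algorithm 1 runs in polynomial time and returns a block $S$ with
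$$\mathrm{val}(S)\ge\frac{t}{5N^{1/6}\Delta}.$$

*Proof.* See Appendix A.3.

### 6.2 Intuition behind Algorithm 1

By (6), a block that contains $t/2$ elements of $J$ has value $\Omega(t/\Delta)$. Exhaustive search would find one in time $N^{O(t)}$. Algorithm 1 looks instead for a block that contains an $N^{-1/3}$ fraction of $J$.

Line 1 succeeds if $t\le N^{1/3}$, since one element of $J$ is then enough. It also succeeds if $t\ge N^{2/3}$, by the pigeonhole principle. In the intermediate range, suppose that all blocks of Line 1 have small value. Then the matrix $(g_{ij})$ has small entries and short columns. Yet by Lemma 6.3, one of its columns has considerable weight on $J$. Hence many elements of $J$ must appear early when this column is sorted, and Line 3 collects enough of them in a single block.

### 6.3 Reducing the rank

**Overview of Algorithm 2.** Each iteration solves (5) for the block that Algorithm 1 returns. The solution has rank at most $t$ and large trace, so some prefix of its singular values is large. We delete the corresponding singular vectors from $Z$. Since at most $t$ dimensions are deleted, the dimension never drops below $k$. The matrix $C$ is not modified, so every iteration is compared with the same $\Delta$.

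> **Algorithm 2: REDUCE-RANK$(C,k)$**
>
> 1. Set $Z\gets$ the column space of $C$.
> 2. While $t:=\dim Z-k$ is positive:
>    - (a) Set $S\gets$ FIND-BLOCK$(C,Z,t)$, and let $V$ attain the maximum in (5).
>    - (b) Choose $u\in[t]$ that maximizes $u\cdot\sigma_u(V)$.
>    - (c) Let $W$ be the span of the first $u$ right singular vectors of $V$, and set $Z\gets Z\cap W^\perp$.
> 3. Return $P_Z$.

**Theorem 6.5.** For every $C\in\mathbb R^{N\times d}$ and $k\ge1$, Algorithm 2 computes in polynomial time an orthogonal projection $P$ of rank at most $k$ such that
$$\|C-PC\|_{2,1}\le5H_N^2\,N^{1/6}\cdot\mathrm{opt}_k(C).$$

*Proof.* See Appendix A.4.

## 7. Handling an Arbitrary Number of Rows

We now return to $A\in\mathbb R^{n\times d}$. We assume that $\operatorname{rank}(A)>k$, since otherwise $A$ itself is optimal.

**Overview of Algorithm 3.** The input includes a $K$-approximation $B_0$, for a known $K\ge2$. The error of the output depends only logarithmically on $K$.

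Line 1 uses $B_0$ to give each row a weight. Each round of Line 3 samples a few rows, and uses them to express rows that carry a third of the remaining weight. The rounds together give $A_T\approx RLA$, where $L$ is a sampling matrix and $\|R\|_{2\to1}$ is small. Line 5 applies Algorithm 2 to the short matrix $LA$. The rows that remain have very small weight, and Line 6 extrapolates to them.

> **Algorithm 3: IMPROVE$(A,k,B_0,K)$**
>
> 1. For every $i\in[n]$, let $s_i$ be the maximum of $|y_i|$ over vectors $y$ in the column space of $B_0$ with $\|y\|_1\le1$. Set
> $$w_i\gets\frac{s_i}{k}+\frac{\|(A-B_0)_i\|_1}{\|A-B_0\|_1}+\frac1n .$$
> 2. Set $q\gets\lceil\log_{3/2}(6kK)\rceil$, $\ m\gets\lceil16k\ln(10kq)\rceil$, and $O\gets[n]$.
> 3. For $h=1,\dots,q$, as long as $O\ne\emptyset$:
>    - (a) Set $\pi_i\gets w_i/w(O)$ for $i\in O$. Draw $i_1,\dots,i_m$ independently from $\pi$. Let $L^{(h)}\in\mathbb R^{m\times n}$ have the rows $e_{i_a}^T/(m\pi_{i_a})$, for $a\in[m]$.
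>    - (b) Over $x\in[0,1]^O$ and $X\in\mathbb R^{O\times m}$, solve
> $$\min\ \|\operatorname{diag}(x)A_O-XL^{(h)}A\|_1\quad\text{s.t.}\quad\sum_{i\in O}\pi_ix_i\ge\tfrac12,\quad\sigma_1\big(\operatorname{diag}(\pi)^{-1/2}X\big)\le\sqrt{2m}. \tag{7}$$
>    - (c) Set $T_h\gets\{i\in O:x_i\ge1/4\}$. Let $R^{(h)}$ have the rows $X_i/x_i$ for $i\in T_h$. Set $O\gets O\setminus T_h$.
> 4. Set $T\gets[n]\setminus O$. Stack the matrices $L^{(h)}$ to form $L$. Let $R$ be block diagonal with the blocks $R^{(h)}$.
> 5. Set $P\gets$ REDUCE-RANK$(LA,k)$ and $\hat B_T\gets RPLA$.
> 6. Find $F\in\mathbb R^{O\times T}$ such that $F(B_0)_T=(B_0)_O$ and $\|F_i\|_\infty\le2s_i$ for every $i\in O$. Set $\hat B_O\gets F\hat B_T$.
> 7. Return $\hat B$.

Lines 1 and 6 solve linear programs, and (7) is a semidefinite program. It is always feasible, for example with $x=(1,\dots,1)$ and $X=0$. The next lemma says that its optimum is usually small.

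**Lemma 7.1.** Let $B$ have rank at most $k$, and let $E=A-B$. Condition on the rounds before round $h$. With probability at least $1-1/(10q)$, the optimum of (7) is at most $\|E\|_1+\sqrt{2m}\,\|L^{(h)}E\|_1$.

*Proof.* See Appendix B.1.

**Lemma 7.2.** Algorithm 3 runs in time polynomial in $n$, $d$ and $\log K$, and its output has rank at most $k$. There is an absolute constant $c\ge2$ such that, with probability at least $4/5$,
$$\|A-\hat B\|_1\le c\,k^{2/3}\log_2^5(kK)\cdot\mathrm{opt}_k(A).$$

*Proof.* See Appendix B.2.

Starting from the SVD and applying Lemma 7.2 repeatedly gives our main result.

**Theorem 7.3.** There is a randomized algorithm that, given $A\in\mathbb R^{n\times d}$ and $k\ge1$, runs in time polynomial in $n$ and $d$ and returns a matrix $\hat B$ of rank at most $k$. With probability at least $0.99$,
$$\|A-\hat B\|_1\le O\big(k^{2/3}\log^5(2k)\big)\cdot\mathrm{opt}_k(A).$$

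*Proof.* See Appendix B.3.

## 8. Hardness of Approximation

The problem is hard even when the rank must be reduced only by one. In that case the optimum has the following closed form.

**Lemma 8.1.** Let $U\in\mathbb R^{n\times r}$ have rank $r$, let $M\in\mathbb R^{r\times r}$ be invertible, and let $A=UM^{-1}U^T$. Then
$$\frac1{\mathrm{opt}_{r-1}(A)}=\max\{y^TMx\ :\ \|Ux\|_1\le1,\ \|Uy\|_1\le1\}.$$

*Proof.* See Appendix C.1.

In the following hypotheses, a *test* is a randomized polynomial time algorithm that gives the required answer with probability at least $2/3$ in each of the two cases, for all large $r$.

**Hypothesis 8.2 (planted clique).** For every $\varepsilon>0$, no test rejects the random graph $G(r,1/2)$ and accepts this graph after a random clique of size $\lceil r^{1/2-\varepsilon}\rceil$ is added to it.

**Hypothesis 8.3 (sparse vector).** For every $\varepsilon>0$, no test rejects a uniformly random $r$-dimensional subspace of $\mathbb R^{2r}$ and accepts every $r$-dimensional subspace that contains a non-zero vector with at most $r^{1/2+\varepsilon}$ non-zero entries.

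Hypothesis 8.3 expresses the square-root barrier for finding a sparse vector in a subspace. Linear programming reaches sparsity about $\sqrt r$ in the planted model (Demanet & Hand, 2014). Mao & Wein (2021) give evidence for the barrier through lower bounds for low-degree polynomials.

**Theorem 8.4.** Let $\varepsilon>0$, and consider randomized polynomial time algorithms for (3).

1. Under Hypothesis 8.2, none achieves $K=O(k^{1/4-\varepsilon})$.
2. Under Hypothesis 8.3, none achieves $K=O(k^{1/2-\varepsilon})$, even if $A$ is an orthogonal projection of rank $k+1$.

*Proof.* See Appendix C.2.

## 9. Column Subset Selection

Let $\Gamma(k,t)$ be the supremum of $\mathrm{css}_{k+t}(A)/\mathrm{opt}_k(A)$ over all matrices $A$ of rank greater than $k$.

The lower bound below has two sources. First, every nearly square submatrix of a $k\times4k$ Gaussian matrix has many small singular values. This forces the coefficients that express the other columns to be large in $\ell_2$. Second, these coefficients are spread out, which costs another factor of $\sqrt k$ in $\ell_1$.

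**Theorem 9.1.** There is an absolute constant $c'>0$ such that for all integers $k\ge1$ and $0\le t\le k$,
$$\frac{c'\,k}{\sqrt{t+\sqrt k}}\ \le\ \Gamma(k,t)\ \le\ 1+\sqrt{\frac{k(k+t)}{t+1}} .$$
In particular, $\Gamma(k,0)=\Omega(k^{3/4})$, and $\Gamma(k,t)=\Theta(k/\sqrt t)$ for $\sqrt k\le t\le k$.

*Proof.* See Appendix D.

Hence, for every fixed $\varepsilon>0$, the guarantee of Theorem 7.3 is asymptotically better than that of any rule that selects $k+k^{2/3-\varepsilon}$ columns, whatever its running time.

## 10. Conclusion and Open Problems

We showed that $\ell_1$ low-rank approximation admits an $\tilde O(k^{2/3})$-approximation in polynomial time with no extra rank. Some polynomial loss is unavoidable under the planted clique hypothesis, and subsets of $k$ columns cannot achieve our factor. The following remain open: (i) the optimal exponent for (3), which lies in $[1/2,2/3]$ under Hypothesis 8.3; (ii) the exponent of $\Gamma(k,0)$, which lies in $[3/4,1]$; (iii) an analogue of Lemma 6.4 for $1<p<2$; (iv) a running time that is near-linear in the input size.

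## References

- Anderson, P., Bakshi, A., and Hopkins, S. B. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.
- Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E., and Woodruff, D. P. A PTAS for $\ell_p$-low rank approximation. SODA, 2019.
- Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- Bhaskara, A., Mahabadi, S., and Vakilian, A. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.
- Candès, E. J., Li, X., Ma, Y., and Wright, J. Robust principal component analysis? *J. ACM*, 2011.
- Candès, E. J., Romberg, J., and Tao, T. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.
- Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R., and Woodruff, D. P. Algorithms for $\ell_p$ low-rank approximation. ICML, 2017.
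- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. ITCS, 2015.
- Dan, C., Wang, H., Zhang, H., Zhou, Y., and Ravikumar, P. Optimal analysis of subset-selection based $L_p$ low-rank approximation. NeurIPS, 2019.
- Demanet, L. and Hand, P. Scaling law for recovering the sparsest element in a subspace. *Information and Inference*, 2014.
- Feige, U., Kortsarz, G., and Peleg, D. The dense $k$-subgraph problem. *Algorithmica*, 2001.
- Garnaev, A. Y. and Gluskin, E. D. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR*, 1984.
- Gillis, N. and Vavasis, S. A. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.
- Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR*, 1977.
- Lerman, G., McCoy, M. B., Tropp, J. A., and Zhang, T. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 2015.
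- Mahankali, A. V. and Woodruff, D. P. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. SODA, 2021.
- Mao, C. and Wein, A. S. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
- Mikhalev, A. and Oseledets, I. V. Rectangular maximum-volume submatrices and their applications. *Linear Algebra Appl.*, 2018.
- Song, Z., Woodruff, D. P., and Zhong, P. Low rank approximation with entrywise $\ell_1$-norm error. STOC, 2017.
- Spielman, D. A., Wang, H., and Wright, J. Exact recovery of sparsely-used dictionaries. COLT, 2012.
- Szarek, S. J. Condition numbers of random matrices. *J. Complexity*, 1991.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## Appendix A. Approximation with a Small Number of Rows

### A.1 Proof of Lemma 6.2

The map $V\mapsto(VC)_S$ is injective on $\mathcal V(S)$. Hence $(VC)_S\mapsto\operatorname{tr}V$ is a well-defined linear functional on a subspace of $\mathbb R^{S\times d}$. By (5), its norm with respect to $\|\cdot\|_{2,1}$ is $\mathrm{val}(S)$.

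By the Hahn–Banach theorem, it extends with the same norm to a functional $Y\mapsto\sum_{i\in S}\sum_jg_{ij}Y_{ij}$ on all of $\mathbb R^{S\times d}$. The dual norm of $\|\cdot\|_{2,1}$ is the largest Euclidean length of a column. Thus $\sum_{i\in S}g_{ij}^2\le\mathrm{val}(S)^2$ for every $j$.

Now let the only non-zero row of $V$ be row $i$, and let it equal $z\in Z$. Then $\langle g_i,C^Tz\rangle=\operatorname{tr}V=z_i$, so $g_i$ represents $i$.

To compute such vectors, minimize $\max_j(\sum_{i\in S}g_{ij}^2)^{1/2}$ subject to the linear constraints that each $g_i$ represents $i$. This is a second-order cone program. ∎

### A.2 Proof of Lemma 6.3

Write $C=B+E$, where $\operatorname{rank}(B)\le k$ and $\|E\|_1=\Delta$. Put
$$\alpha_i=\|E_i\|_1+\frac\Delta N,\qquad\beta_j=\|E^j\|_1+\frac\Delta d,\qquad b_j=\frac{\beta_j}{2\Delta}.$$
Then $\sum_i\alpha_i=2\Delta$, and $b$ is a probability vector with positive entries.

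Since $\dim Z=k+t$, there is a $t$-dimensional subspace $Z^*\subseteq Z$ on which $B^T$ vanishes. For $z\in Z^*$ we have $C^Tz=E^Tz$, so Observation 5.5 gives
$$\sum_j\frac{(C^Tz)_j^2}{b_j}\le2\Delta\sum_l\alpha_lz_l^2. \tag{8}$$

Let the columns of $Q\in\mathbb R^{N\times t}$ be a basis of $Z^*$ such that $Q^T\operatorname{diag}(\alpha)Q=I$. Put $p_i=\alpha_i\|Q_i\|_2^2$. These are the squared row lengths of the matrix $\operatorname{diag}(\alpha)^{1/2}Q$, which has orthonormal columns. Hence $p_i\le1$ and $\sum_ip_i=t$. Define
$$J=\Big\{i\in[N]:p_i\ge\frac{t\alpha_i}{4\Delta}\Big\}.$$
Then $\sum_{i\notin J}p_i\le t/2$, and so $|J|\ge\sum_{i\in J}p_i\ge t/2$.

Let $g$ represent $i\in J$, and put $z=QQ_i^T/\|Q_i\|_2^2\in Z^*$. Then $z_i=1$, and
$$\sum_l\alpha_lz_l^2=\frac1{\|Q_i\|_2^2}=\frac{\alpha_i}{p_i}\le\frac{4\Delta}t. \tag{9}$$
Therefore
$$1=\langle g,C^Tz\rangle^2\le\Big(\sum_jb_jg_j^2\Big)\Big(\sum_j\frac{(C^Tz)_j^2}{b_j}\Big)\le\frac{8\Delta^2}t\sum_jb_jg_j^2 .$$
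The equality holds since $g$ represents $i$, the first inequality is Cauchy–Schwarz, and the second combines (8) and (9). ∎

### A.3 Proof of Lemma 6.4

The algorithm examines at most $(d+1)N$ blocks, so it runs in polynomial time.

Let $v$ be the value of the returned block, and let $J,b,\kappa$ be as in Lemma 6.3. Put $\mu=v^2/\kappa$ and $x=t^2/N$. By (6),
$$|S\cap J|\le\mu\quad\text{for every block }S\text{ from Line 1 or Line 3}. \tag{10}$$

**The blocks of Line 1.** Their number is $\lceil N/t\rceil\le2N/t$, and they cover the non-empty set $J$. One of them therefore contains at least $\max\{1,t^2/(4N)\}$ elements of $J$. By (10),
$$\mu\ge\max\Big\{1,\frac x4\Big\}\ge\frac{x+2}6. \tag{11}$$

**The blocks of Line 3.** Every block of Line 1 has value at most $v$. By Lemma 6.2, for all $i$ and $j$,
$$g_{ij}^2\le v^2\qquad\text{and}\qquad\sum_{l=1}^Ng_{lj}^2\le\frac{2N}tv^2. \tag{12}$$
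By Lemma 6.3, $\sum_jb_j\sum_{i\in J}g_{ij}^2\ge\kappa t/2$. So we may fix a column $j$ with $\sum_{i\in J}g_{ij}^2\ge\kappa t/2$.

Let $S_1,S_2,\dots$ be the blocks that Line 3 forms for this $j$, in their order. The maximum of $g_{ij}^2$ over $S_{l+1}$ is at most its average over $S_l$, which has exactly $t$ elements. Hence
$$\frac{\kappa t}2\le\sum_l|S_l\cap J|\max_{i\in S_l}g_{ij}^2\le\mu\Big(v^2+\frac1t\sum_{i=1}^Ng_{ij}^2\Big)\le\mu v^2\Big(1+\frac2x\Big).$$
The second inequality uses (10) and the first bound in (12). The third uses the second bound in (12). Substituting $v^2=\kappa\mu$ gives
$$\mu^2\ge\frac{tx}{2(x+2)}. \tag{13}$$

**Combining the bounds.** The product of (11) and (13) is $\mu^3\ge tx/12=t^3/(12N)$. Thus
$$v^2=\kappa\mu\ge\frac{t^2}{8\cdot12^{1/3}N^{1/3}\Delta^2}\ge\frac{t^2}{25N^{1/3}\Delta^2}.\qquad∎$$

### A.4 Proof of Theorem 6.5

If $\operatorname{rank}(C)\le k$, then $PC=C$. Otherwise, consider one iteration.

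The matrix $V$ has at most $t$ non-zero rows, so its rank is at most $t$. The trace of a matrix is at most the sum of its singular values. By the choice of $u$, we have $\sigma_l(V)\le u\sigma_u(V)/l$ for every $l\in[t]$. Hence
$$\mathrm{val}(S)=\operatorname{tr}V\le\sum_{l=1}^t\sigma_l(V)\le H_N\cdot u\,\sigma_u(V). \tag{14}$$
In particular $\sigma_u(V)>0$. So $W$ is contained in the row space of $V$, and thus in $Z$. The iteration therefore replaces $t$ by $t-u\ge0$, and there are at most $N$ iterations.

Every vector $y$ satisfies $\|Vy\|_2\ge\sigma_u(V)\|P_Wy\|_2$. Applying this to the columns of $C$ yields
$$\|P_WC\|_{2,1}\le\frac1{\sigma_u(V)}\le\frac{H_Nu}{\mathrm{val}(S)}\le5H_NN^{1/6}\Delta\cdot\frac ut .$$
The first inequality uses $\|VC\|_{2,1}\le1$, the second is (14), and the third is Lemma 6.4.

The column space of $C$ is the orthogonal sum of the final $Z$ and the deleted subspaces $W$. So $C-PC=\sum_WP_WC$. Finally, $u/t\le H_t-H_{t-u}$, and so the sum of $u/t$ over all iterations is at most $H_N$. The triangle inequality completes the proof. ∎

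## Appendix B. Handling an Arbitrary Number of Rows

We first record that every feasible $X$ in (7) satisfies
$$\|X\|_{2\to1}\le\sqrt{2m}. \tag{15}$$
Indeed, $\|Xv\|_1\le\|\operatorname{diag}(\pi)^{-1/2}Xv\|_2$ by Cauchy–Schwarz, since $\sum_i\pi_i=1$.

### B.1 Proof of Lemma 7.1

In this proof write $L=L^{(h)}$. Factor $B=UY$ with $U\in\mathbb R^{n\times k}$.

Apply Fact 5.1 to the matrix $\operatorname{diag}(\pi)^{-1/2}U_O$ with $\tau_i=2k\pi_i$, and let $c\in[0,1]^O$ be the resulting vector. Let $x$ be the indicator vector of $\{i:c_i=1\}$. Since $\sum_{i:c_i\ne1}2k\pi_i\le k$, we have $\sum_i\pi_ix_i\ge1/2$.

Define
$$\Sigma_i=\frac{c_i^2}{\pi_i^2}U_i^TU_i,\qquad\Sigma=\sum_{i\in O}\pi_i\Sigma_i .$$
By the bound on the leverage scores, $(\Sigma^{+})^{1/2}\Sigma_i(\Sigma^{+})^{1/2}$ has spectral norm at most $\tau_i/\pi_i=2k$. For $i$ drawn from $\pi$, its expectation is the identity on the range of $\Sigma$. By Fact 5.2 on this range and the choice of $m$, with probability at least $1-1/(10q)$ we have $\sum_a\Sigma_{i_a}\succeq\frac m2\Sigma$. Assume this event.

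Put $D=\operatorname{diag}(\pi)^{-1/2}\operatorname{diag}(x)U_O$. Since $x_i\le c_i\le1$,
$$D^TD\preceq\Sigma\preceq\frac2m\sum_a\Sigma_{i_a}\preceq2m\,(LU)^T(LU).$$
Thus the kernel of $LU$ is contained in the kernel of $D$. It follows that $\Theta=D(LU)^+$ satisfies $\Theta LU=D$ and $\sigma_1(\Theta)\le\sqrt{2m}$.

Let $X=\operatorname{diag}(\pi)^{1/2}\Theta$. Then $(x,X)$ is feasible in (7), and $XLB=\operatorname{diag}(x)B_O$. Its objective value is
$$\|\operatorname{diag}(x)E_O-XLE\|_1\le\|E\|_1+\|X\|_{2\to1}\|LE\|_{2,1}\le\|E\|_1+\sqrt{2m}\,\|LE\|_1,$$
where the last inequality is by (15). ∎

### B.2 Proof of Lemma 7.2

Let $\Delta=\mathrm{opt}_k(A)$. Write $A=B+E$, where $\operatorname{rank}(B)\le k$ and $\|E\|_1=\Delta$.

**The weight of the remaining rows.** By Auerbach's lemma, the column space of $B_0$ has a basis $y^{(1)},\dots,y^{(r)}$, with $r\le k$ and $\|y^{(l)}\|_1=1$, in which every coordinate of every $y$ is at most $\|y\|_1$ in absolute value. Hence $s_i\le\sum_l|y_i^{(l)}|$, which gives $\sum_is_i\le k$ and $w([n])\le3$.

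In each round, the first constraint of (7) implies $\frac12\le\pi(T_h)+\frac14(1-\pi(T_h))$. So $\pi(T_h)\ge1/3$. After Line 3 we therefore have
$$w(O)\le3\Big(\frac23\Big)^q\le\frac1{2kK}.$$
By the definition of $w$, and since $\|A-B_0\|_1\le K\Delta$, this implies
$$\sum_{i\in O}s_i\le\frac1{2K}\qquad\text{and}\qquad\|(A-B_0)_O\|_1\le\Delta. \tag{16}$$

**Line 6.** Let $y$ be in the column space of $B_0$. By (16), $\|y_O\|_1\le\frac12\|y\|_1$, and so $\|y\|_1\le2\|y_T\|_1$. Hence, for $i\in O$, the map $y_T\mapsto y_i$ is a well-defined linear functional, of norm at most $2s_i$ with respect to $\ell_1$. Extending it to $\mathbb R^T$ by the Hahn–Banach theorem gives the row $F_i$. So the matrix $F$ exists.

The rows of $\hat B_O$ are combinations of the rows of $\hat B_T=RPLA$, and thus $\operatorname{rank}(\hat B)\le k$.

By (16), $\|FY\|_1\le\|Y\|_1/K$ for every $Y$. We also have the identity
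$$A_O-\hat B_O=(A-B_0)_O-F(A-B_0)_T+F(A_T-\hat B_T).$$
Each of its first two terms has $\ell_1$ norm at most $\Delta$. Therefore
$$\|A-\hat B\|_1\le2\Delta+2\|A_T-\hat B_T\|_1. \tag{17}$$

**The error on $T$.** Conditioned on the earlier rounds, the expectation of $\|L^{(h)}E\|_1$ is $\|E_O\|_1\le\Delta$, where $O$ is the set at the start of round $h$. By Markov's inequality, $\|LE\|_1\le10q\Delta$ with probability at least $9/10$. The conclusion of Lemma 7.1 holds in all rounds with probability at least $9/10$. Assume that both events occur.

Since $x_i\ge1/4$ on $T_h$, summing Lemma 7.1 over the rounds gives
$$\|A_T-RLA\|_1\le4q\Delta+4\sqrt{2m}\,\|LE\|_1=O(q\sqrt m)\,\Delta. \tag{18}$$

The matrix $L$ has at most $N:=qm$ rows. Split a vector $v$ into parts $v^{(h)}$ according to the rounds. By (15) and Cauchy–Schwarz,
$$\|Rv\|_1\le4\sqrt{2m}\sum_h\|v^{(h)}\|_2\le4\sqrt{2N}\,\|v\|_2 .$$
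Since $LB$ has rank at most $k$, we have $\mathrm{opt}_k(LA)\le\|LE\|_1\le10q\Delta$. Theorem 6.5 now gives
$$\|RLA-RPLA\|_1\le4\sqrt{2N}\cdot5H_N^2N^{1/6}\cdot10q\Delta=O\big(qH_N^2N^{2/3}\big)\Delta. \tag{19}$$

Put $\lambda=\log_2(kK)\ge1$. Then $q=O(\lambda)$, $N=O(k\lambda^2)$ and $H_N=O(\lambda)$. Combining (17), (18) and (19) yields $\|A-\hat B\|_1=O(k^{2/3}\lambda^{13/3})\Delta$, which is within the stated bound.

Every line of the algorithm solves polynomially many programs of polynomial size, which gives the running time. ∎

### B.3 Proof of Theorem 7.3

Let $B_0$ be the truncated SVD of $A$, and let $B$ be optimal for (2). Then
$$\|A-B_0\|_1\le\sqrt{nd}\,\|A-B_0\|_F\le\sqrt{nd}\,\|A-B\|_F\le\sqrt{nd}\cdot\mathrm{opt}_k(A).$$
So we may start with $K=\max\{2,\sqrt{nd}\}$.

Let $\phi(K)=c\,k^{2/3}\log_2^5(kK)\ge2$ be the factor of Lemma 7.2. As long as $\phi(K)\le K/2$, perform the following stage:

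1. Run Algorithm 3 independently $\Theta(\log(nd))$ times.
2. Replace $B_0$ by the output of smallest error.
3. Replace $K$ by $\phi(K)$.

Each stage at least halves $K$, so there are $O(\log(nd))$ stages. By Lemma 7.2 and a union bound, with probability at least $0.99$ the matrix $B_0$ is a $K$-approximation after every stage. We return the final $B_0$.

At termination, $K<2c\,k^{2/3}\log_2^5(kK)$. Since $\log_2^5x=O(\sqrt x)$, this implies $K=O(k^{7/3})$. Hence $\log_2(kK)=O(\log(2k))$, and substituting back gives $K=O(k^{2/3}\log^5(2k))$. ∎

## Appendix C. Hardness of Approximation

### C.1 Proof of Lemma 8.1

Let $\nu>0$ be the maximum in the statement.

**Upper bound on the optimum.** Let $x,y$ attain $\nu$. The matrix $M^{-1}-xy^T/\nu$ maps $Mx\ne0$ to zero. So
$$B=U\big(M^{-1}-xy^T/\nu\big)U^T$$
has rank at most $r-1$, and $\|A-B\|_1=\|Ux\|_1\|Uy\|_1/\nu\le1/\nu$.

**Lower bound on the optimum.** Let $B$ have rank at most $r-1$, let $E=A-B$, and let $\eta>\|E\|_1$. Choose positive numbers $\alpha_i\ge\|E_i\|_1$ and $\beta_j\ge\|E^j\|_1$ with $\sum_i\alpha_i=\sum_j\beta_j=\eta$.

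The vectors $\operatorname{diag}(\alpha)^{-1}Ux$, for $x\in\mathbb R^r$, form an $r$-dimensional space. So one of them, say $z$, satisfies $B^Tz=0$ and $\sum_i\alpha_iz_i^2=1$. For the corresponding $x$, Cauchy–Schwarz gives
$$\|Ux\|_1=\sum_i\alpha_i|z_i|\le\sqrt\eta .$$

Put $y=M^{-T}U^Tz$. Then $Uy=A^Tz=E^Tz$. By Cauchy–Schwarz and Observation 5.5,
$$\|Uy\|_1\le\sqrt\eta\,\Big(\sum_j\frac{(E^Tz)_j^2}{\beta_j}\Big)^{1/2}\le\sqrt\eta .$$
Finally, $y^TMx=z^TUx=\sum_i\alpha_iz_i^2=1$. Hence $\nu\ge1/\eta$. Letting $\eta$ decrease to $\|E\|_1$ gives $\|E\|_1\ge1/\nu$. ∎

### C.2 Proof of Theorem 8.4

We may assume that $\varepsilon<1/4$. In both parts $k=r-1$. The test runs the assumed algorithm a few times, and compares the smallest error of a returned rank-$k$ matrix with a threshold. Since $\mathrm{opt}_k$ is $1$-Lipschitz with respect to $\|\cdot\|_1$, the matrices below may be rounded to rational ones.

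**Part 1.** Given a graph on $r$ vertices, let $s=\lceil r^{1/2-\varepsilon}\rceil$. Let $M$ have the entry $+1$ on edges, $-1$ on non-edges, and a common value $\theta\in[1,2]$ on the diagonal. At most $r$ values of $\theta$ make $M$ singular, and we choose another one.

Let the columns of $U_0$ be an orthonormal basis of a uniformly random $r$-dimensional subspace of $\mathbb R^{2r}$. Define
$$U=\begin{pmatrix}s^{-1/2}I_r\\(2r)^{-1/2}U_0\end{pmatrix},\qquad A=UM^{-1}U^T .$$
By Fact 5.3, with probability $1-o(1)$ every $x\in\mathbb R^r$ satisfies
$$\frac{\|x\|_1}{\sqrt s}+c_0\|x\|_2\le\|Ux\|_1\le\frac{\|x\|_1}{\sqrt s}+\|x\|_2 . \tag{20}$$

*The graph has a clique of size $s$.* Let $x=y$ be its indicator vector divided by $2\sqrt s$. Then $\|Ux\|_1\le1$ by (20), and $y^TMx\ge s/4$. Lemma 8.1 gives $\mathrm{opt}_k(A)\le4/s$.

*The graph is $G(r,1/2)$.* For fixed unit vectors $x,y$,
$$y^TMx\le2+\sum_{i<j}M_{ij}(x_iy_j+x_jy_i),\qquad\sum_{i<j}(x_iy_j+x_jy_i)^2\le2 .$$
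By Hoeffding's inequality, $y^TMx>2+a$ with probability at most $e^{-a^2/4}$.

For each support of size $s$, take a $1/4$-net of the unit sphere with at most $9^s$ points. There are at most $(9r)^{2s}$ pairs of net points. Choose $a=4\sqrt{s\ln(9r)}$. By a union bound and the standard net argument, with probability $1-o(1)$,
$$y^TMx\le2(2+a)\|x\|_2\|y\|_2\quad\text{for all }x,y\text{ with at most }s\text{ non-zero entries each}. \tag{21}$$

Now let $\|Ux\|_1\le1$. Sort the entries of $x$ by magnitude, and cut them into pieces $x^{(1)},x^{(2)},\dots$ of $s$ entries. Since $\|x^{(l+1)}\|_2\le\|x^{(l)}\|_1/\sqrt s$, (20) gives
$$\sum_l\|x^{(l)}\|_2\le\|x\|_2+\frac{\|x\|_1}{\sqrt s}\le\frac1{c_0}+1 .$$
Split $y$ in the same way, and apply (21) to every pair of pieces. The maximum in Lemma 8.1 is thus $O(\sqrt{s\log r})$, and so $\mathrm{opt}_k(A)=\Omega(1/\sqrt{s\log r})$.

The ratio between the two cases is $\Omega(\sqrt{s/\log r})=\Omega(r^{1/4-\varepsilon/2}/\sqrt{\log r})$. For large $r$ this exceeds any factor that is $O(k^{1/4-\varepsilon})$. Such an approximation would therefore give a test, contrary to Hypothesis 8.2.

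**Part 2.** Given an $r$-dimensional subspace $\mathcal X\subseteq\mathbb R^{2r}$, let $A=P_{\mathcal X}$. Apply Lemma 8.1 with $M=I$ and with an orthonormal basis of $\mathcal X$ as the columns of $U$. By Cauchy–Schwarz the maximum is attained with $x=y$, so
$$\mathrm{opt}_k(A)=\min_{0\ne v\in\mathcal X}\frac{\|v\|_1^2}{\|v\|_2^2}.$$

If $\mathcal X$ is uniformly random, then by Fact 5.3 this is at least $2c_0^2r$ with probability $1-o(1)$. If $\mathcal X$ contains a non-zero vector with at most $r^{1/2+\varepsilon/2}$ non-zero entries, then it is at most $r^{1/2+\varepsilon/2}$. In the second case, an $O(k^{1/2-\varepsilon})$-approximation has error $O(r^{1-\varepsilon/2})$. This separates the two cases for large $r$, contrary to Hypothesis 8.3. ∎

## Appendix D. Column Subset Selection

### D.1 Proof of the upper bound in Theorem 9.1

Write $A=B+E$, where $B$ is optimal for (2). Put $k'=\operatorname{rank}(B)$ and $r=k+t$. If $k'=0$, then $Y=0$ in (4) suffices, so assume $k'\ge1$.

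For $\delta>0$, let $w_j=\|E^j\|_1+\delta$ and $x_j=B^j/w_j$. We regard the $x_j$ as vectors in the $k'$-dimensional column space of $B$. Choose indices $j_1,\dots,j_r$, with repetitions allowed, that maximize the determinant of $\Sigma=\sum_ax_{j_a}x_{j_a}^T$ on this space. The maximum is positive.

Fix a column $j$. Put $\Sigma'=\Sigma+x_jx_j^T$ and $\gamma=x_j^T\Sigma^{-1}x_j$. Removing one of the $r+1$ terms $vv^T$ from $\Sigma'$ multiplies its determinant by $1-v^T\Sigma'^{-1}v$. The $r+1$ numbers $v^T\Sigma'^{-1}v$ sum to $k'$. By maximality, the one for $v=x_j$ is the smallest. Hence
$$\frac\gamma{1+\gamma}=x_j^T\Sigma'^{-1}x_j\le\frac k{r+1},\qquad\text{that is,}\qquad\gamma\le\frac k{t+1}.$$

The coefficients $\lambda_a=x_{j_a}^T\Sigma^{-1}x_j$ satisfy $x_j=\sum_a\lambda_ax_{j_a}$ and $\|\lambda\|_2^2=\gamma$. Therefore
$$\Big\|A^j-\sum_a\lambda_a\frac{w_j}{w_{j_a}}A^{j_a}\Big\|_1=\Big\|E^j-\sum_a\lambda_a\frac{w_j}{w_{j_a}}E^{j_a}\Big\|_1\le w_j(1+\|\lambda\|_1)\le w_j\big(1+\sqrt{r\gamma}\big).$$
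Sum over $j$, and let $\delta\to0$. ∎

### D.2 Proof of the lower bound in Theorem 9.1

The identity matrix of order $4k$ shows that $\Gamma(k,t)\ge1/2$. We may therefore assume that $k$ exceeds any fixed constant.

Let $G$ be a $k\times4k$ standard Gaussian matrix. For $\Lambda>0$, define
$$A_\Lambda=\begin{pmatrix}\Lambda G\\I_{4k}\end{pmatrix}.$$
Replacing the identity block by zero shows that $\mathrm{opt}_k(A_\Lambda)\le4k$.

Fix a set $S$ of $k+t$ columns, and let $j\notin S$. The error of the best fit to column $j$ is
$$\min_\lambda\ \big(\Lambda\|G^j-G^S\lambda\|_1+1+\|\lambda\|_1\big).$$
Almost surely $G^S$ has rank $k$. The minimizers thus stay bounded as $\Lambda\to\infty$, and the error tends to
$$f(S,j)=1+\min\{\|\lambda\|_1:G^S\lambda=G^j\}.$$
There are finitely many sets $S$, so
$$\Gamma(k,t)\ge\frac1{4k}\min_{|S|=k+t}\ \sum_{j\notin S}f(S,j). \tag{22}$$

If $G^S\lambda=G^j$, then $(\lambda,-1)$, padded with zeros, lies in the kernel of $G$. This kernel is a uniformly random $3k$-dimensional subspace of $\mathbb R^{4k}$. By Fact 5.3, with probability $1-o(1)$,
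$$1+\|\lambda\|_1\ge c_0\sqrt k\,\max\{1,\|\lambda\|_2\}\quad\text{whenever }j\notin S\text{ and }G^S\lambda=G^j. \tag{23}$$

**Case (i): $t>k/8$.** At least $2k$ columns lie outside $S$. So (22) and (23) give $\Gamma(k,t)\ge c_0\sqrt k/2$, which is the required bound in this range.

**Case (ii): $t\le k/8$.** Let $\ell=2t+\lceil a\sqrt k\rceil$, where $a$ is a constant with $c_3a^2\ge4$. For large $k$ we have $\ell\le k/2$.

There are at most $2^{4k}$ square $k\times k$ submatrices $G'$ of $G$. By Fact 5.4 and a union bound, with probability $1-o(1)$ all of them satisfy $\sigma_{k+1-\ell}(G')\le c_1\ell/\sqrt k$. Each $G^S$ is obtained from such a $G'$ by adding $t$ columns. By interlacing,
$$\sigma_{k+1-\ell+t}(G^S)\le c_1\ell/\sqrt k .$$
Let $W_S$ be the span of the last $\ell-t\ge\ell/2$ left singular vectors of $G^S$. Then
$$\|P_{W_S}G^S\lambda\|_2\le\frac{c_1\ell}{\sqrt k}\|\lambda\|_2\quad\text{for every }\lambda. \tag{24}$$

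The subspace $W_S$ depends only on $G^S$. Conditioned on $G^S$, the variables $\|P_{W_S}G^j\|_2^2$ for $j\notin S$ are therefore independent and chi-squared, with $\ell-t$ degrees of freedom. Each is smaller than $(\ell-t)/2$ with probability at most $e^{-(\ell-t)/16}$. The probability that, for some $S$, at least $k$ of them are this small is at most
$$2^{4k}\cdot2^{4k}\cdot e^{-k(\ell-t)/16}=o(1),$$
since $\ell-t\ge a\sqrt k$.

Fix $G$ for which all the above events hold. For every $S$, at least $k$ indices $j\notin S$ satisfy $\|P_{W_S}G^j\|_2\ge\sqrt\ell/2$. For such an index, (24) shows that every solution of $G^S\lambda=G^j$ has
$$\|\lambda\|_2\ge\frac1{2c_1}\sqrt{\frac k\ell}.$$
By (23), $f(S,j)\ge c_0k/(2c_1\sqrt\ell)$. Substituting in (22) gives
$$\Gamma(k,t)\ge\frac{c_0k}{8c_1\sqrt\ell}=\Omega\bigg(\frac k{\sqrt{t+\sqrt k}}\bigg).\qquad∎$$
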